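\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{Exact Optimization of Polynomials Close to\\ a Function of a Few Linear Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lasserre reduced the minimization of a polynomial of $m$ linear forms, on the
unit sphere or on a polytope, to a problem in $m$ variables. We obtain exact
reductions for polynomials that are only uniformly close to such a polynomial,
with a tolerance that does not involve the dimension. On the sphere it suffices
that a sparsity defect be at most $\theta<1$ times the absolute value of the
Lagrange multiplier. For fixed $m$ and $\theta$ the minimum is then computable in
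time polynomial in the input and in the number of digits, whereas for every
$\theta>1$ the problem is NP-hard, already for $m=1$. On a polytope a growth
constant takes the place of the multiplier.
\end{abstract}

\section{Introduction}

Let $h\in\R[x_1,\ldots,x_n]$ have degree $d\ge3$, let $\Omega$ be the unit sphere
$\bS^{n-1}$ or a polytope, and consider the problem
\[\mathbf P:\quad \rho=\min\{h(x):x\in\Omega\}.\]
Call $h$ \emph{sparse} if
\begin{equation}\label{sparse}
h(x)=f(\ell^Tx),\qquad x\in\R^n,
\end{equation}
where $\ell\in\R^{n\times m}$, $m<n$, and $f$ is a polynomial. Lasserre
\cite{Las,LasS} proved that $\mathbf P$ is then equivalent to an explicit problem
in $m$ variables. Our subject is what remains of this theorem when \eqref{sparse}
holds only approximately.

\paragraph{Motivation.}
An arbitrarily small perturbation can destroy \eqref{sparse}. For this reason
\cite[\S3]{Las}, following the active subspace method \cite{CDW}, replaces $h$ by
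its conditional expectation given $\ell^Tx$. The analysis of the resulting error
on $\rho$ is left open there.

Other sparse approximations come with guarantees \cite{dlV,Sch,ERV}. For instance,
a form of unit Bombieri norm is uniformly $\eps$-close on the sphere to a
polynomial of $\eps^{-2}$ linear forms. Such truncations lead to algorithms that
are polynomial for each \emph{fixed} accuracy \cite{BKS,Bak,BM}, but the number of
linear forms grows as $\eps\to0$. Algorithms polynomial in $\log(1/\eps)$ are
known under exact structure, such as a fixed number of variables \cite{FW} or a
trilinear form with one fixed dimension \cite{HJL}.

On a polytope even the sparse problem is NP-hard for $m=2$ \cite{Mat}, and the
reduction in \cite{Las} uses the generators of a cone, with no bound on their
number. Schemes polynomial in $1/\eps$ exist for classes of low-rank objectives
\cite{Vav,MS}. A smoothed polynomial bound exists for quasi-concave ones on
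integral polytopes \cite{KN}.

\paragraph{Contribution.}
We keep $m$ fixed and \emph{solve} for the other $n-m$ coordinates, instead of
discarding them or averaging over them.

(i) Theorem \ref{main} gives an exact $m$-dimensional reduction of $\mathbf P$ on
both domains without assuming \eqref{sparse}. It requires a defect to be smaller
than the multiplier (sphere) or than a growth constant (polytope). The defect is
at most a power of $d$ times the \emph{uniform} distance from $h$ to a sparse
polynomial.

(ii) Theorem \ref{detect} obtains $\ell$, with a bound on the defect, from one
$n\times n$ matrix. It also gives the sup-norm error estimate missing in
\cite{Las}. The matrix differs from the one in \cite{Las}, which can lead to an
error of order one even with $m=n-1$.

(iii) On the sphere, if the ratio of defect to multiplier is at most $\theta<1$,
then $L$ bits of $\rho$ are computed in time
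$\mathrm{poly}(\text{size})\,(mdL/(1-\theta))^{O(m)}$ (Theorem \ref{sphere}).
Minimizers may be degenerate or non-isolated. On a polytope, $O(L)$ convex
programs suffice for fixed $m$ and fixed conditioning, and no generator is needed
(Theorem \ref{polytope}). For a sparse $h$ the required growth holds with high
probability after a random linear perturbation of $f$.

(iv) On the sphere the threshold $\theta=1$ is optimal in every degree unless
$\mathrm P=\mathrm{NP}$, and the exponent $O(m)$ is optimal under the Exponential
Time Hypothesis (ETH). On polytopes the growth condition cannot be dropped
(Theorem \ref{hard}), but we do not claim that its constant is optimal.

The elimination on the sphere is a global Lyapunov--Schmidt reduction, a device
from nonlinear analysis \cite{AZ}. Counting only the eigenvalues above a threshold
is an idea familiar from graph algorithms \cite{ABS}.

\section{Exploiting approximate sparsity for optimization}

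\subsection{Notation and definitions}

We write $\E_n$ for the Euclidean unit ball and $x^*$ for some global minimizer of
$\mathbf P$. Polytopes are scaled to lie in $\E_n$. Let $1\le m<n$. Only the range
$V$ of $\ell$ matters, so we take $\ell^T\ell=I$ and put $Q=I-\ell\ell^T$. The
Bombieri scalar product of two polynomials is
$\langle p,q\rangle=\sum_\alpha p_\alpha q_\alpha\,\alpha!/|\alpha|!$. Its norm
satisfies $\|p\|\le\|p\|_1:=\sum_\alpha|p_\alpha|$. The \emph{size} of a rational
input is its bit length, with $n$ and $d$ in unary.

On the sphere we use the homogenized gradient and the \emph{defect}
\[
g(x):=\|x\|\,\nabla h(x/\|x\|),\quad g(0):=0,\qquad
\kappa(\ell):=\sup_{x\ne y}\frac{\|Q(g(x)-g(y))\|}{\|x-y\|}.
\]
On a polytope the defect is a number $\beta\ge0$ such that, for some
$\Lambda\ge0$,
\begin{equation}\label{conv}
x\mapsto h(x)+\tfrac{\Lambda}{2}\|\ell^Tx\|^2+\tfrac{\beta}{2}\|Qx\|^2
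\quad\text{is convex on }\Omega.
\end{equation}

\begin{prop}\label{uniform}
Let $\deg f\le d$ and $|h(x)-f(\ell^Tx)|\le\delta$ on $\E_n$. Then
$\kappa(\ell)\le d^3\delta$, and \eqref{conv} holds with $\beta=d^4\delta$ and
$\Lambda=d^4(\delta+\max_{\E_m}|f|)$.
\end{prop}

\begin{proof}
Kellogg's inequality \cite{Kel} says that
$\max_{\E_n}\|\nabla p\|\le d^2\max_{\E_n}|p|$ if $\deg p\le d$. Applying it twice
to $f$ and to $e:=h-f(\ell^T\cdot)$ bounds their Hessians and gives \eqref{conv}.

For orthonormal $a,b\in\R^n$ let
\begin{equation}\label{trig}
T(\varphi):=Q\nabla h(a\cos\varphi+b\sin\varphi).
\end{equation}
This is a trigonometric polynomial of degree at most $d-1$. Since
$Q\nabla h=Q\nabla e$, we have $\|T\|\le d^2\delta$ on $\R$, and Bernstein's
inequality gives $\|T'\|\le(d-1)d^2\delta$. The derivative of $Qg$ at $a$ in a
unit direction $\alpha a+\alpha'b$ is $\alpha T(0)+\alpha'T'(0)$, of norm at most
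$d^3\delta$. By homogeneity this bound holds at every nonzero point, and $g$ is
continuous at $0$.
\end{proof}

\subsection{Exact reduction}

On a polytope we use the following growth condition, with $\mu\ge0$ and
$0<\theta<1$:
\begin{equation}\label{growth}
h(x)-\rho\ \ge\ \frac{\mu}{2}\|\ell^T(x-x^*)\|^2
+\frac{\beta}{2\theta}\|Q(x-x^*)\|^2,\qquad\forall x\in\Omega.
\end{equation}

\begin{thm}\label{main}
{\rm(a)} Let $\Omega=\bS^{n-1}$. For $X\in\R^m$ and $|w|\,\kappa(\ell)<1$ the
equation
\begin{equation}\label{fixed}
x=\ell X+w\,Qg(x)
\end{equation}
has a unique solution $\xi(X,w)$. If $\kappa(\ell)<\|\nabla h(x^*)\|$, then
\[
\rho=\min\Big\{h\Big(\frac{\xi(X,w)}{\|\xi(X,w)\|}\Big):\
X\in\bS^{m-1},\ |w|\,\kappa(\ell)<1\Big\}.
\]

{\rm(b)} Let $\Omega$ be a polytope, and assume \eqref{conv} and \eqref{growth}
with $\mu=0$. For $X\in\ell^T\Omega$ let $\xi(X)$ be an arbitrary first-order
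stationary point of $h$ on $\{x\in\Omega:\ell^Tx=X\}$. Then
\[\rho=\min\{h(\xi(X)):X\in\ell^T\Omega\}.\]
\end{thm}

\begin{proof}
In both cases $h$ is evaluated at feasible points, so it is enough to show that
the value $\rho$ occurs.

(a) The right side of \eqref{fixed} is a contraction of $\R^n$. Its fixed point
satisfies $\ell^T\xi=X$ and, by uniqueness, $\xi(tX,w)=t\,\xi(X,w)$ for $t\ge0$.
There is a multiplier $\nu$ with $g(x^*)=\nabla h(x^*)=\nu x^*$, and
$|\nu|>\kappa(\ell)$. Put $X^*=\ell^Tx^*$. Then
$x^*=\ell X^*+\nu^{-1}Qg(x^*)$, that is, $x^*=\xi(X^*,1/\nu)$. In particular
$X^*\neq0$, and the pair $(X^*/\|X^*\|,1/\nu)$ gives the value $\rho$.

(b) Let $y=\xi(\ell^Tx^*)$. Then $\ell^T(x^*-y)=0$ and
$\nabla h(y)\cdot(x^*-y)\ge0$. So \eqref{conv} and then \eqref{growth} give
$h(y)-\rho\le\frac\beta2\|y-x^*\|^2\le\theta\,(h(y)-\rho)$. Hence $h(y)=\rho$.
\end{proof}

If $h$ is sparse, one takes $\beta=0$. The hypothesis \eqref{growth} in (b) is
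then void and $h(\xi(X))=f(X)$. This is the polytope reduction of \cite{Las},
where $\ell^T\Omega$ is described by Farkas' lemma.

The hypothesis of (a) can be tested in $m$ variables. With $f,\delta$ as in
Proposition \ref{uniform}, it holds as soon as
\begin{equation}\label{test}
\|\nabla f(X)\|>2d^3\delta\quad\text{for all $X\in\E_m$ with }
f(X)\le\min_{\E_m}f+2\delta.
\end{equation}
Indeed $\ell^T\bS^{n-1}=\E_m$, so $X=\ell^Tx^*$ is such a point, and
$\|\nabla h(x^*)\|\ge\|\nabla f(X)\|-d^2\delta>d^3\delta$. If $\nabla f$ does not
vanish at the minimizers of $f$ on $\E_m$, then \eqref{test} holds for some
$\delta>0$ by compactness. \emph{The reduction is therefore exact on a sup-norm
ball around $f(\ell^Tx)$ whose radius depends only on $f$ and $d$.}

\subsection{Detection of the linear forms}

Write $h=\sum_kh_k$ with $h_k$ homogeneous of degree $k$, and let
$K=\{k\ge1:h_k\ne0\}$. Define
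\[
M:=\big(\langle\partial_ih,\partial_jh\rangle\big)_{i,j\le n},\qquad
c:=\Big(\sum_{k\in K}(k-1)\Big)^{1/2},\qquad s(\ell):=c\,\|QMQ\|^{1/2}.
\]
Let $\lambda_1\ge\cdots\ge\lambda_n\ge0$ be the eigenvalues of $M$. The minimum of
$s(\ell)$ is $s_m:=c\sqrt{\lambda_{m+1}}$, attained by $m$ leading eigenvectors.
For a form, $c=\sqrt{d-1}$ and $\lambda_i=d^2\sigma_i^2$, where the $\sigma_i$ are
the singular values of the $n\times n^{d-1}$ flattening of its symmetric tensor
\cite{DDV}. In that case the test $s_m=0$ is Carlini's \cite{Car}.

\begin{thm}\label{detect}
For every $\ell$,
\begin{equation}\label{spec}
\kappa(\ell)\le s(\ell)\qquad\text{and}\qquad
\max_{x\in\E_n}|h(x)-h(\ell\ell^Tx)|\le s(\ell).
\end{equation}
For rational $h$ and $\eps>0$ one can compute in polynomial time a rational basis
of an $m$-dimensional space $V$ and a rational $\bar\kappa$ with
$s(\ell)\le\bar\kappa\le(1+\eps)s_m$.
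\end{thm}

\begin{proof}
Let $\Phi_j(x)=(\sqrt{j!/\alpha!}\,x^\alpha)_{|\alpha|=j}$, so that
$\Phi_j(x)\cdot\Phi_j(y)=(x\cdot y)^j$, and let $\Phi=(\Phi_{k-1})_{k\in K}$. Then
$\nabla h=A\Phi$ for a matrix $A$ with $AA^T=M$. Hence $\|QA\|=s(\ell)/c$. Note
that $|K|\le c^2$, because $d\ge3$ implies $\sum_{k\in K}(k-2)\ge0$.

Take unit vectors $u,v$, numbers $a,b\ge0$, and put $t=u\cdot v$. As
$1-t^j\le j(1-t)$ on $[-1,1]$,
\begin{align*}
\|a\Phi(u)-b\Phi(v)\|^2&=|K|(a-b)^2+2ab\sum_{k\in K}(1-t^{k-1})\\
&\le c^2\big((a-b)^2+2ab(1-t)\big)=c^2\|au-bv\|^2.
\end{align*}
Since $Qg(au)=QA\,(a\Phi(u))$, this proves $\kappa(\ell)\le s(\ell)$. On $\E_n$ we
have $\|\Phi\|\le\sqrt{|K|}\le c$, so $\|Q\nabla h\|\le s(\ell)$. Integration from
$\ell\ell^Tx$ to $x$ completes \eqref{spec}.

If $s_m=0$, span $V^\perp$ by $n-m$ independent rational vectors of $\ker M$ and
set $\bar\kappa=0$. Otherwise, root isolation for the characteristic polynomial of
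$M$ gives a rational $\bar\kappa\in(s_m,(1+\eps)s_m]$. Diagonalize the quadratic
form $c^2M-\bar\kappa^2I$ by a rational congruence. At least $n-m$ diagonal
entries are negative, and we span $V^\perp$ by $n-m$ of the corresponding basis
vectors.
\end{proof}

Expanding in monomials gives
$\operatorname{tr}M=\sum_kk^2\|h_k\|^2\le d^2\|h\|^2$. Consequently
\begin{equation}\label{lip}
\|\partial_vh\|\le d\|h\|\quad(\|v\|=1),\qquad
\|\nabla h(x)\|\le3d^2\|h\|\quad(\|x\|\le1+1/d).
\end{equation}

The approximation in \cite[\S3]{Las} is $\hat h=\mathrm E[h\,|\,\ell^Tx]$, for the
uniform distribution on $\E_n$. Averaging \eqref{spec} over a fibre gives
$|h-\hat h|\le2s(\ell)$ on $\E_n$. So \emph{the minima of $h$ and $\hat h$ on any
compact subset of $\E_n$ differ by at most $2s(\ell)$}, whichever $\ell$ is used.

The choice of $\ell$ matters. In \cite{Las} it consists of leading eigenvectors of
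$\mathrm E[\nabla h\nabla h^T]$. For
\[h=x_1^3+n^{-1/3}(x_2^2+\cdots+x_n^2)\]
this matrix is diagonal, with first entry $27/((n+2)(n+4))$ and other entries
$4n^{-2/3}/(n+2)$. For large $n$ and every $m<n$ the selected space is orthogonal
to $e_1$. Then $\hat h\ge0$, although $\rho=-1$ on the sphere. In contrast,
$M=\operatorname{diag}(9,4n^{-2/3},\ldots,4n^{-2/3})$ and
$s_1=\sqrt{12}\,n^{-1/3}$, so Theorem \ref{main}(a) applies with $m=1$. Observe
that $\sum_{i>1}\lambda_i\to\infty$ here: only the largest neglected eigenvalue
has to be small.

\subsection{Applications in optimization}

\subsubsection*{The unit sphere}

\begin{thm}\label{sphere}
Let $\Omega=\bS^{n-1}$. Suppose we are given a rational $h$, a rational basis of
$V$, an integer $L\ge1$, and rationals $\bar\kappa$ and $\theta\in(0,1)$ such that
\[\kappa(\ell)\le\bar\kappa\le\theta\,\|\nabla h(x^*)\|.\]
Then a rational $\hat x\ne0$ with $h(\hat x/\|\hat x\|)\le\rho+2^{-L}\|h\|$ can be
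computed deterministically in
\[\mathrm{poly}(\text{\rm size})\cdot\Big(\frac{mdL}{1-\theta}\Big)^{O(m)}\]
bit operations. The polynomial and the implied constant are absolute.
\end{thm}

\begin{proof}
Put $\gamma=1-\theta$ and $\eta=2^{-L}/(15d^2)$. Let $N=O(L+\log d)$ be the least
integer with $3^{-N}\le\eta/2$. By Gram--Schmidt and scaling, $V$ is the range of
a rational matrix $B$ with orthogonal columns of lengths in $[1/2,1]$. We first
construct a list of rational polynomial maps $p:\R^{m+1}\to\R^n$ of degree at most
$N$ such that, for some global minimizer $x^*$,
\begin{equation}\label{list}
\|p(t^*)-x^*\|\le\eta\quad\text{for some $p$ in the list and some }
t^*\in[-2,2]^{m+1}.
\end{equation}

Suppose $\bar\kappa=0$, and take a rational $v\in V^\perp$ of length in $[1/2,1]$.
Then $V+\R v$ contains a global minimizer. This is clear if $n=m+1$. Otherwise the
sets $\{x\in\bS^{n-1}:\ell^Tx=X\}$ are connected, and $h$ is constant on each
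because $Q\nabla h=0$ on the sphere. So the single map $p(t)=[B,v]\,t$ suffices.

Now let $\bar\kappa>0$ and $G=Qg/\bar\kappa$. This map is $1$-Lipschitz and
$G(0)=0$. For $t=(X,w)$ with $|w|<1$, write $\xi(t)$ for the solution of
$x=BX+wG(x)$. As in Theorem \ref{main}, $x^*=\xi(t^*)$ for some $t^*=(X^*,w^*)$
with $\|X^*\|\le2$ and $|w^*|\le\theta$.

\emph{Step 1: $\xi$ is holomorphic on a ball whose radius does not depend on $n$.}
Let $r_0=1/(8d)$, and let $z\in\mathbb C^n$ satisfy $\|z-x^*\|\le r_0$. For
$q=\sum z_i^2$ the principal root satisfies $|\sqrt q-1|\le|q-1|\le2.1\,r_0$. So
$u=z/\sqrt q$ satisfies $\sum u_i^2=1$ and $\|u-x^*\|\le4r_0$. Therefore
$u=a\cosh\tau+ib\sinh\tau$ with $a,b$ real and orthonormal, and
$0\le\tau\le\|\operatorname{Im}u\|\le1/(2d)$.

The trigonometric polynomial \eqref{trig} is bounded by $\bar\kappa$ on $\R$. By
the maximum principle, $\|Q\nabla h(u)\|=\|T(i\tau)\|\le\bar\kappa e^{d\tau}$.
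Hence $G(z):=\sqrt q\,Q\nabla h(u)/\bar\kappa$ is a holomorphic extension of $G$,
with $\|G(z)\|\le1.1\,e^{1/2}\le2$.

For $\|z-x^*\|\le r_0/2$, Cauchy's estimate gives $\|DG(z)\|\le4/r_0$. The real
matrix $DG(x^*)$ has norm at most $1$. Schwarz's lemma then gives
$\|DG(z)-DG(x^*)\|\le640\,d^2\|z-x^*\|$. So $\|DG\|\le1+\gamma/4$ on the closed
complex ball $U$ with centre $x^*$ and radius $r_1=\gamma/(2560\,d^2)$.

Let $r=\gamma r_1/8$, and let $t\in\mathbb C^{m+1}$ satisfy $\|t-t^*\|<r$. Then
$|w|\le1-\gamma/2$. The map $z\mapsto BX+wG(z)$ is thus
$(1-\gamma/4)$-Lipschitz on $U$, and it moves $x^*$ by at most $2r=\gamma r_1/4$.
Hence it maps $U$ into itself. Its iterates from $x^*$ are holomorphic in $t$,
converge uniformly, and are real for real $t$. Therefore $\xi$ extends
holomorphically to $\|t-t^*\|<r$, with $\|\xi\|\le2$.

\emph{Step 2: construction of the list.}
For rational $t$ with $|w|\le1-\gamma/2$, one can compute $\xi(t)$ in time
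polynomial in the sizes of the input and of $t$, in $1/\gamma$, and in the number
of bits required. Indeed, at a rational $x$ we have $G(x)=v_1+\|x\|v_2$ with
rational vectors $v_1,v_2$ computable in polynomial time. Run the fixed-point
iteration from $0$, rounding each step to a dyadic vector with error at most
$\eps$. After $j$ steps the error is at most
$(1-\gamma/2)^j\,2\|X\|/\gamma+2\eps/\gamma$.

Put
\[
R=2\Big(\frac{4(m+1)}r\Big)^N,\qquad\eta'=\frac{\eta}{4(N+1)^{m+1}},\qquad
\sigma=\frac{\eta'r}{8RN}.
\]
Let $t_0$ run through the points of $\frac r{4(m+1)}\mathbb Z^{m+1}$ in
$[-2,2]^m\times[-\theta,\theta]$. There are $(md/\gamma)^{O(m)}$ of them. For
each, put in the list
\[
p(t)=\sum_{|\alpha|\le N}
\frac{\Delta_\sigma^\alpha\tilde\xi(t_0)}{\alpha!\,\sigma^{|\alpha|}}\,
(t-t_0)^\alpha .
\]
Here $\Delta^\alpha_\sigma$ is the forward difference with step $\sigma$, and
$\tilde\xi$ denotes values of $\xi$ computed to within $\eta'(\sigma/2)^N$. All
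evaluation points have $|w|\le1-\gamma/2$, and polynomially many bits are needed.

Some $t_0$ satisfies $\|t_0-t^*\|\le r/4$, and then $\xi$ is holomorphic within
distance $3r/4$ of $t_0$. By Cauchy's estimate on a complex line, its Taylor
polynomial of degree $N$ at $t_0$ has error at most
$\sum_{j>N}2\cdot3^{-j}\le\eta/2$ at $t^*$.

It remains to compare coefficients. Within distance $r/4$ of $t_0$, Cauchy's
estimate on polydiscs gives $\|\partial^\alpha\xi/\alpha!\|\le R$ for
$|\alpha|\le N$. With exact values of $\xi$, the coefficient of $(t-t_0)^\alpha$
in $p$ would be a mean of $\partial^\alpha\xi/\alpha!$ over points within
$N\sigma$ of $t_0$. By Schwarz's lemma this mean is within $8RN\sigma/r=\eta'$ of
the Taylor coefficient. Using $\tilde\xi$ adds at most $\eta'$. There are at most
$(N+1)^{m+1}$ coefficients and $|(t^*-t_0)^\alpha|\le1$, so \eqref{list} holds.

\emph{Step 3: optimization in $m+1$ variables.}
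For each $p$ in the list let
\[F_p=\{t\in[-2,2]^{m+1}:(1-\eta)^2\le\|p(t)\|^2\le(1+\eta)^2\}.\]
Feasibility of $O(m)$ polynomial inequalities of degree at most $dN$ in $m+1$
variables is decidable in time $(mdN)^{O(m)}$ times a polynomial in the bit length
of the coefficients \cite{Ren}. Discard $p$ if $F_p$ is empty. Otherwise bisect,
first on the value of $h\circ p$ and then on each coordinate. The logarithm of the
Lipschitz constant of $p$ on the box is polynomially bounded. So polynomially many
bisections give a rational $\hat t$ for which some $t'\in F_p$ satisfies
\[
\|p(\hat t)-p(t')\|\le\eta,\qquad h(p(t'))\le\min_{F_p}h\circ p+H\eta,
\qquad\text{where }H:=3d^2\|h\|.
\]
Let $\hat x$ be the candidate $p(\hat t)$ with the least value of $h$. For the map
in \eqref{list} we have $t^*\in F_p$, so \eqref{lip} gives
$h(\hat x)\le\rho+3H\eta$. Every candidate lies within $2\eta$ of the sphere.
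Hence $h(\hat x/\|\hat x\|)\le\rho+5H\eta=\rho+2^{-L}\|h\|$. The number of maps,
the cost of building each one and expanding $h\circ p$, and the cost of the
bisections are all within the stated bound.
\end{proof}

\begin{cor}\label{blind}
The conclusion of Theorem \ref{sphere} holds with only $h,m,\theta,L$ as input,
provided $s_m\le\theta\|\nabla h(x^*)\|$. For a form this condition reads
\[\sqrt{d-1}\;\sigma_{m+1}\le\theta\,|\rho|.\]
\end{cor}

\begin{proof}
Apply Theorem \ref{detect} with $\eps=(1-\theta)/2$, and then Theorem \ref{sphere}
with $(1+\theta)/2$ in place of $\theta$. For a form, Euler's identity gives
$\|\nabla h(x^*)\|=d|\rho|$.
\end{proof}

The ball $\E_n$ is covered too. It is the projection of $\bS^n$, and a dummy
variable does not change $s_m$.

\subsubsection*{Polytopes}

The next algorithm uses only the original description of $\Omega$. It combines a
grid in $\R^m$, as in \cite{Vav}, with a proximal step in $V^\perp$. For $m=0$ it
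is the proximal point method, whose linear convergence for weakly convex functions
with quadratic growth is known \cite{LDZ}.

\begin{thm}\label{polytope}
Assume \eqref{conv} and \eqref{growth} with given constants, $0<\mu\le\Lambda$,
and put $\gamma=1-\theta$. Given $x_0\in\Omega$, $e_0\ge h(x_0)-\rho$ and
$0<\eps<e_0$, one finds $x\in\Omega$ with $h(x)\le\rho+\eps$ by solving at most
\[
\Big(\frac{C\Lambda}{\gamma\mu}\Big)^{m/2}
\Big\lceil\frac2\gamma\log\frac{e_0}\eps\Big\rceil
\]
convex programs on $\Omega$, each to accuracy $\gamma\eps/4$. The constant $C$ is
absolute.
\end{thm}

\begin{proof}
Let $e_j=(1-\gamma/2)^je_0$, and suppose $x_j\in\Omega$ satisfies
$h(x_j)-\rho\le e_j$, with $e_j>\eps$. By \eqref{growth}, the point
$X^*=\ell^Tx^*$ lies in the ball of radius $R=\sqrt{2e_j/\mu}$ around $\ell^Tx_j$,
and $\frac\beta2\|Q(x^*-x_j)\|^2\le\theta e_j$.

Let $r=\sqrt{\gamma e_j/(2\Lambda)}$ and tile $\R^m$ with cubes of side
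$2r/\sqrt m$. The cubes meeting that ball lie in a ball of radius $R+2r$. As
$\operatorname{vol}\E_m\le(2\pi e/m)^{m/2}$, there are at most
$(C\Lambda/(\gamma\mu))^{m/2}$ of them. For the centre $X$ of each, minimize on
$\Omega$ the function
\[
\phi_X(x)=h(x)+\tfrac\Lambda2\|\ell^Tx-X\|^2+\tfrac\beta2\|Q(x-x_j)\|^2,
\]
which is convex by \eqref{conv}. Let $x_{j+1}$ be the computed point with the
least value of $h$. One centre has $\|X-X^*\|\le r$, and $h\le\phi_X$. Therefore
\[
h(x_{j+1})\le\phi_X(x^*)+\frac{\gamma\eps}4
\le\rho+\frac{\gamma e_j}4+\theta e_j+\frac{\gamma e_j}4=\rho+e_{j+1}.\qedhere
\]
\end{proof}

For a sparse $h$, most linear perturbations of $f$ produce the required growth.
The proof is the contact-set argument behind Jensen's lemma
\cite[Lemma A.3]{CIL}.

\begin{prop}\label{tilt}
Let $0<\mu<\sigma$, let $u$ be uniform on $\sigma\E_m$, and put
$h_u(x)=h(x)-u\cdot\ell^Tx$. With probability at least $1-m\mu/\sigma$ there is
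$x\in\Omega$ such that
\begin{equation}\label{contact}
h_u(y)\ge h_u(x)+\tfrac\mu2\|\ell^T(y-x)\|^2,\qquad\forall y\in\Omega.
\end{equation}
\end{prop}

\begin{proof}
The set $Z$ of those $u\in\sigma\E_m$ for which such an $x$ exists is compact. Let
$(u,x)$ and $(u',x')$ satisfy \eqref{contact}, and put $X=\ell^Tx$,
$X'=\ell^Tx'$. Adding the two inequalities gives
$(u-u')\cdot(X-X')\ge\mu\|X-X'\|^2$. So $u\mapsto u-\mu X$ is well defined and
$1$-Lipschitz on $Z$.

Given $a\in(\sigma-\mu)\E_m$, let $x$ minimize $h_a(x)-\frac\mu2\|\ell^Tx\|^2$ on
$\Omega$. Then $u=a+\mu\ell^Tx$ lies in $\sigma\E_m$, and $(u,x)$ satisfies
\eqref{contact}. Thus the image of $Z$ contains $(\sigma-\mu)\E_m$. A
$1$-Lipschitz map does not increase volume, so $Z$ has probability at least
$(1-\mu/\sigma)^m\ge1-m\mu/\sigma$.
\end{proof}

Let $h=f(\ell^Tx)$, with $f$, $\ell$ and the polytope arbitrary. Let
$\sigma\le\Lambda$ and $0<p<1$, and take $\beta=0$, $\theta=1/2$,
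$\mu=p\sigma/m$. With probability at least $1-p$, the perturbed polynomial $h_u$
is minimized to accuracy $\eps$ by
\[
\big(2Cm\Lambda/(p\sigma)\big)^{m/2}\,\lceil4\log(e_0/\eps)\rceil
\]
convex programs, however many facets $\ell^T\Omega$ has. Unlike in \cite{KN}, the
linear forms are not perturbed, and neither quasi-concavity nor integrality is
assumed. The proof of Proposition \ref{tilt} also applies with $\ell=I_n$. It then
gives \eqref{growth} for $\beta>0$, with $\mu=\beta/\theta$, with probability at
least $1-n\beta/(\theta\sigma)$.

\section{Limits of approximate sparsity}

We use three known results.
\begin{itemize}
\item For a graph with edge set $E$ and clique number $\omega$, the maximum of
$\sum_{ij\in E}p_ip_j$ on the standard simplex is $(1-1/\omega)/2$ \cite{MoS}.
\item Under ETH, no algorithm detects a $k$-clique in an $N$-vertex graph in time
$F(k)N^{o(k)}$, for any computable $F$ \cite{CHKX}.
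\item For graphs of maximum degree $3$, approximating the size of a maximum cut
within some constant factor larger than $1$ is NP-hard \cite{BK}.
\end{itemize}

\begin{thm}\label{hard}
{\rm(a)} Fix $d\ge3$ and $\theta>1$. On the sphere, consider forms of degree $d$
with $s(\ell)\le\theta\|\nabla h(x^*)\|$, where $m=1$ and $\ell=e_1$. Unless
$\mathrm P=\mathrm{NP}$, their minimum cannot be computed to within $\eps$ in time
polynomial in the size and $1/\eps$.

{\rm(b)} Fix a rational $\theta\in(0,1)$. On the sphere, consider quartic forms
with $s_m\le\theta\|\nabla h(x^*)\|$. Under ETH, their minimum cannot be computed
to within $2^{-L}\|h\|$ in time $F(m)(\text{\rm size}+L)^{o(m)}$, for any
computable $F$.

{\rm(c)} There is $c_0>0$ such that the following holds for every fixed rational
$\delta>0$. For cubics with $|h-x_1^3|\le\delta$ on $\E_n$ and boxes
$\Omega\subset\E_n$, computing $\rho$ to within $c_0\delta$ is NP-hard.
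\end{thm}

\begin{proof}
(a) Fix a rational $\delta\in(0,1)$ with $1+\delta\sqrt{d-1}\le\theta$. For a
graph with $N$ vertices and $E\neq\emptyset$, take Nesterov's cubic \cite{Nes}
\[J(z)=\frac{\delta}{|E|}\sum_{ij\in E}w_{ij}u_iu_j,\qquad z=(u,w).\]
Maximizing first over the direction of $w$, and then using \cite{MoS}, gives
\[
\tau_\omega:=\max_{\|z\|=1}J(z)=\max_{\|z\|=1}|J(z)|
=\frac\delta{|E|}\sqrt{\frac2{27}\Big(1-\frac1\omega\Big)} .
\]
In the variables $x=(a,z)$ put
\[h=-a^d-\tfrac d2a^{d-2}\|z\|^2-a^{d-3}J(z).\]
Then $\rho=-R(\tau_\omega)$, where
\[
R(\tau)=\max\{a^d+\tfrac d2a^{d-2}b^2+\tau a^{d-3}b^3:\ a,b\ge0,\ a^2+b^2=1\}.
\]
The function $R$ is convex, and $R(0)=1$ by Bernoulli's inequality. Choose
$C_d\ge1$ with $(1+t^2)^{d/2}\le1+\frac d2t^2+C_dt^4$ on $[0,1]$. Taking
$b/a=\tau/(2C_d)$ shows that $R(\tau)\ge1+c_d\tau^4$ on $[0,1]$, for some $c_d>0$.
By convexity,
\[
R(\tau')-R(\tau)\ge R(\tau'-\tau)-R(0)\ge c_d(\tau'-\tau)^4,
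\qquad0\le\tau\le\tau'\le1.
\]
So the numbers $R(\tau_2),\ldots,R(\tau_N)$ are $1/\mathrm{poly}(N)$ apart. Each
can be evaluated to inverse-polynomial accuracy by a one-dimensional grid search.
Hence an inverse-polynomial approximation of $\rho$ determines $\omega$.

It remains to check the hypothesis. For a unit vector $v\perp e_1$ we have
$\|a^{d-2}\,v\cdot z\|=(d-1)^{-1/2}$. Also
$\|\partial_v(a^{d-3}J)\|\le d\delta$ by \eqref{lip}. Since
$v^TMv=\|\partial_vh\|^2$ and $|\rho|\ge1$,
\[
s(e_1)\le d\,(1+\delta\sqrt{d-1})\le\theta d|\rho|=\theta\|\nabla h(x^*)\|.
\]

(b) Take a graph on $\{1,\ldots,N\}$, let $E\ne\emptyset$ be its set of
\emph{ordered} adjacent pairs, and let $2\le k\le N$. Put $v_p=p/(2kN)$, $D=2|E|$
and
\[
W(y)=\sum_{1\le i<j\le k}\ \prod_{(p,p')\in E}
\big((y_i-v_p)^2+(y_j-v_{p'})^2\big).
\]
If there is a $k$-clique, $W$ has a zero with $\|y\|\le1/2$. If there is none,
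round each $y_i$ to a nearest $v_p$. Some pair $i<j$ is rounded to a pair outside
$E$, and each factor of its product is at least $(4kN)^{-2}$. So in that case
$W\ge(4kN)^{-D}$ on $\R^k$.

Let $\delta=\theta/4$ and $\eta=\delta/(24kD)$. Use variables $x=(a,u,y,z)$, where
$a,u\in\R$ and $z=(z_{ij})_{i\le k,\,1\le j\le D}$, and write $z_{i0}:=a$. Put
$\zeta_{ij}(y)=(\eta y_i)^j$. Each monomial of $W$ has degree at most $D$ and
involves at most two variables. So one computes in polynomial time a quadratic form
$q(a,z)$ with $q(1,\zeta(y))=W(y)$. With $\tau=\delta/(2\|q\|_1)$, define
\[
S=(\|x\|^2-2a^2)^2+4\sum_{i,j}(az_{ij}-\eta y_iz_{i,j-1})^2+\tau^2q(a,z)^2,
\qquad h=S-\|x\|^4 .
\]
The terms $4a^2\|z\|^2$ cancel, and
\[
h=-4a^2(u^2+\|y\|^2)+e,\qquad\|e\|_1\le12kD\eta+\tau^2\|q\|_1^2\le\delta .
\]
For $m=k+2$ this gives $s_m\le4\sqrt3\,\delta=\sqrt3\,\theta$, while
$\|\nabla h(x^*)\|=4|\rho|\ge4(1-\delta)\ge3$. So the hypothesis holds.

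If there is a $k$-clique, take $a=1$, a zero $y$ of $W$ as above, and
$z=\zeta(y)$. Then $\|z\|\le\|y\|\le1/2$, so $u$ can be chosen with $\|x\|^2=2$.
At this point $S=0$, and therefore $\rho=-1$.

Suppose there is no $k$-clique, and that $S(x)\le\eps^2$ for a unit vector $x$ and
some $0<\eps\le1/2$. Then $a^2\ge1/4$. After dividing $x$ by $a$ we have $a=1$,
$\|x\|\le2$ and $S(x)\le16\eps^2$. Thus
$|z_{ij}-\eta y_iz_{i,j-1}|\le2\eps$ and $|q(1,z)|\le4\eps/\tau$. Since
$|\eta y_i|\le1/2$, induction on $j$ gives $|z_{ij}-\zeta_{ij}(y)|\le4\eps$. Hence
\[(4kN)^{-D}\le W(y)\le(4/\tau+12\|q\|_1)\,\eps .\]
It follows that $\rho\ge-1+2^{-\mathrm{poly}(N)}$. So $L=\mathrm{poly}(N)$ bits
decide the clique problem, and \cite{CHKX} applies.

(c) Take a graph of maximum degree $3$ on $\{2,\ldots,N+1\}$, without isolated
vertices. Its maximum cut has size $\chi\ge|E|/2\ge N/4$. Put
\[
h=x_1^3+\frac{2\delta}3\sum_{ij\in E}x_ix_j,\qquad
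\Omega=[-\tfrac12,\tfrac12]\times[-b,b]^N,\qquad b=\frac1{2\lceil\sqrt N\rceil}.
\]
The adjacency matrix has norm at most $3$, so $|h-x_1^3|\le\delta$ on $\E_n$. The
sum is multilinear and is minimized at a vertex of $[-b,b]^N$. Therefore
$\rho=-\frac18+\frac{2\delta}3b^2(|E|-2\chi)$. An error $c_0\delta$ on $\rho$
gives an error of at most $12c_0N\le48c_0\chi$ on $\chi$. For small $c_0$ this is
NP-hard by \cite{BK}.
\end{proof}

Since $\kappa(e_1)\le s(e_1)$ and $s_1\le s(e_1)$, part (a) shows that the
threshold $1$ is sharp in both Theorem \ref{sphere} and Corollary \ref{blind}. For
small $\delta$, the cubics of part (c) are minimized on the sphere in polynomial
time, by Proposition \ref{uniform} and Theorem \ref{sphere}. So the two domains,
which both admit a reduction under exact sparsity, behave differently under
approximate sparsity.

\end{document}
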